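# Testing for optimality with a hierarchy of prices

Claude

*Autonomous unpublished manuscript*

## 1 Prices in the presence of indivisibilities

The optimality of a plan in a linear program can be established in a single step. We attach prices to the constraints, add them up, and find that a better plan would contradict the sum. With indivisible activities such prices need not exist, and Scarf (1986) proposed a search through neighboring plans in their place. He remarked that he knew of no method for integer programs whose steps could be read in terms of prices. He also conjectured that his own test has a polynomial description when the number of activities is fixed, and suggested that such a description might reflect the internal organization of a firm.

There is a classical way of retaining prices. If a priced sum of constraints has integral coefficients, its right-hand side may be rounded, and the new constraint may be priced in its turn. The idea appears in Gomory and Baumol (1960) and was developed by Chvátal (1973), Schrijver (1980), Wolsey (1981), and Blair and Jeroslow (1982). It leads to a hierarchy in which each level prices the constraints reported by the levels beneath it. How many levels are needed to verify that no better plan exists?

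Geometrically, we are asking for the largest Chvátal rank of a polytope in $R^n$ that contains no lattice point. Cook, Coullard, and Turán (1987) showed that it is at most $n^{O(n)}$, whatever the data. Their argument, like Lenstra's (1983) algorithm, treats parallel lattice hyperplanes one after another, so that its cost is multiplied in each dimension. For polytopes inside the unit cube the answer is exactly $n$ (Chvátal, Cook, and Hartmann 1989; Bockmayr et al. 1999). For general integer variables I know of no earlier upper bound that is subexponential, and of no lower bound that is superlinear. The recent algorithms of Reis and Rothvoss (2023) and Luo (2026) greatly improve on Lenstra's running time, but their search trees remain exponential.

The main result of this paper is that **the number of levels is polynomial in $n$**. Every compact convex set without lattice points has Chvátal rank $O(n^4\log^{12}2n)$, and there are rational polytopes without lattice points whose rank is at least of order $n^{4/3}$. The upper bound is proved in the manner of a stability theorem for price adjustment: a certain sum of squares falls by a fixed amount every two rounds.

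Two further results follow. A rational polytope in $[0,M]^n$, with or without lattice points, has rank at most $M\log 2M$ times a polynomial in $n$. And for fixed $n$, an integral technology with bounded constraint sets has a polynomial list of price tests that serves every factor endowment. This is the counterpart, for prices, of Scarf's conjecture.

These bounds concern the height of the hierarchy. The number of constraints on a level may be exponential in $n$, and no polynomial algorithm in variable dimension is implied.

## 2 Price tests with several levels

Let $A$ have rows $a_0,a_1,\dots,a_m$, and consider the program

$$\max\ a_0h\quad\text{subject to}\quad a_ih\ge b_i\ \ (i=1,\dots,m),\qquad h\in Z^n .$$

**Assumption 2.1.** The entries of $A$ are integers, and $\{x\mid Ax\ge b\}$ is bounded for every $b=(b_0,\dots,b_m)$.

A feasible plan $h^*$ is then optimal precisely when $Ah\ge b$, with $b_0=a_0h^*+1$, has no integral solution.

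By an *account of level* 0 we mean a pair $(c,f)$ consisting of a vector $c=\pi A$ and the function $f(b)=\pi b$, for some prices $\pi\ge0$. An *account of level* $k+1$ is a finite nonnegative combination of pairs of two kinds: accounts of level $k$, and pairs $(c,\lceil f\rceil)$ in which $(c,f)$ is an account of level $k$ with $c$ integral. In every account $f$ is nondecreasing, and $f(Ah)=c\cdot h$ for integral $h$.

A *price test* for $b$ is an account with $c=0$ and $f(b)>0$. Every production plan has value zero under $f$, whereas the requirements $b$ have positive value. No plan can therefore meet them.

Scarf's example of the failure of ordinary prices is to maximize $-4h_1-3h_2$ subject to $2h_1+h_2\ge3$, $h_1\ge0$, $h_2\ge0$. The plan $(1,1)$ leads to $b=(-6,3,0,0)$. Its optimality is shown by the test of level 1

$$f(b)=b_0+b_1+2\lceil (b_1+b_3)/2\rceil ,$$

for which $f(Ah)=0$ and $f(b)=1$.

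To put the matter geometrically, let $C$ be a nonempty compact convex set and define

$$C'=\Big\{x\in C\ \Big|\ c\cdot x\ge\big\lceil\min_{\xi\in C}c\cdot \xi\big\rceil\ \text{ for all }c\in Z^n\Big\}.$$

We put $\emptyset'=\emptyset$. Passing from $C$ to $C'$ is one *round*. It preserves inclusions and removes no lattice point. Write $C^{(k)}$ for the result of $k$ rounds. The *rank* of $C$ is the least $k$ for which $C^{(k)}$ is the convex hull of the lattice points in $C$. We call $C$ *lattice free* if it has no lattice points, even on its boundary, and let $r(n)$ be the largest rank of a lattice-free compact convex set in $R^n$.

**Theorem 2.2.** There are absolute constants $\alpha,\beta>0$ such that

$$\alpha\, n^{4/3}\le r(n)\le\beta\, n^4\log^{12}2n .$$

The lower bound holds already for rational polytopes.

**Theorem 2.3.** Under Assumption 2.1, a feasible plan $h^*$ is optimal if and only if $(a_0h^*+1,b_1,\dots,b_m)$ has a price test of level at most $r(n)$.

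To deduce Theorem 2.3, let $K=\{x\mid Ax\ge b\}$. We check by induction that $K^{(k)}$ is the solution set of the inequalities $c\cdot x\ge f(b)$ given by the accounts of level $k$. These inequalities certainly hold on $K^{(k)}$. For the converse, suppose that $K^{(k)}$ is not empty and that the next round produces $c\cdot x\ge t$. Then $c\cdot x>t-1$ on $K^{(k)}$. By compactness this already follows from $Ax\ge b$ and finitely many inequalities of level $k$. The duality theorem gives an account $(c,f)$ of level $k$ with $f(b)>t-1$, and so $\lceil f(b)\rceil\ge t$. Finally, compactness and Farkas's lemma show that $K^{(k)}$ is empty exactly when there is a price test of level $k$.

It is essential that the proposed improvement be included among the constraints. A direct derivation of $a_0x\le a_0h^*$ from the other constraints may require arbitrarily many rounds, even when $n=2$ (Chvátal 1973).

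The upper bound in Theorem 2.2 is proved in Sections 3 and 4, and the lower bound in Section 6.

## 3 Stability of the rounding process

Fix a nonempty compact convex set $K$. The *slack* of a vector $c$ at a point $y\in K$ is

$$s(c,y)=\max_{x\in K}\ c\cdot(y-x).$$

It is nonnegative, it is subadditive and positively homogeneous in $c$, and it is affine in $y$. Slacks always refer to the original set $K$, however many rounds have been performed.

**Theorem 3.1.** Let $S$ be a positive integer. Assume that for each $y\in K$ there is a vector $c\in Z^n$ with

$$c\cdot y\notin Z\quad\text{and}\quad s(c,y)\le S-1. \tag{3.1}$$

Then $K$ becomes empty after at most $72n^2S^2$ rounds.

Write $t_+=\max(t,0)$, and define for $y\in K$

$$F(y)=\sup\ \sum_{i=1}^k\big(S-s(c_i,y)\big)_+^2 ,$$

where the supremum is over all *linearly independent* families $c_1,\dots,c_k$ of integral vectors. There are at most $n$ terms, and (3.1) supplies a term of size at least 1. Hence

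$$1\le F(y)\le nS^2\qquad\text{on }K .$$

Theorem 3.1 follows from $36n^2S^2$ applications of the next lemma.

**Lemma 3.2.** Under the hypothesis of Theorem 3.1, let $C\subseteq K$ be compact and convex, with $F\le z$ on $C$. Then $F\le z-1/(36n)$ on $C''$.

The curvature of a sum of squares allows its gradient to be replaced by an integral vector at little cost. (Dey and Vielma (2010) use curvature for a related purpose in their study of ellipsoids.) If the resulting inequalities fail to lower $F$, we shall find a point at which all of the $c_i$ take integral values. At that point (3.1) adds a new term to the sum and makes it too large.

Put $\delta=1/(36n)$ and $\lambda=18n$, and suppose that $y\in C''$ has $F(y)>z-\delta$. Since $z\ge1$, there is a nonempty independent family $c_1,\dots,c_k$ whose sum at $y$ exceeds $z-\delta$. Let $u_i(x)=S-s(c_i,x)$, and discard the members of the family with $u_i(y)\le0$. The vector $v=u(y)\in R^k$ is then positive, and its Euclidean length satisfies $|v|^2>z-\delta$.

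For $x\in C$, let $\Delta=u(x)_+-v$. We have $|v+\Delta|^2\le F(x)\le z<|v|^2+\delta$, so that

$$2v\cdot\Delta<\delta-|\Delta|^2 .$$

For $p\in R^k$ write $c(p)=\sum p_ic_i$. If $p=\lambda v+e$ with $e\in[0,3]^k$, then $p\ge0$, and for every $x\in C$

$$c(p)\cdot(y-x)=p\cdot(u(x)-v)\le p\cdot\Delta<\frac{\lambda\delta}{2}-\frac{\lambda}{2}|\Delta|^2+e\cdot\Delta\le\frac{\lambda\delta}{2}+\frac{|e|^2}{2\lambda}\le\frac12 .$$

When such a $c(p)$ is integral, let $t(p)=\lceil\min_{x\in C}c(p)\cdot x\rceil$. The first round imposes $c(p)\cdot x\ge t(p)$, and $y$ survives that round. Therefore

$$0\le c(p)\cdot y-t(p)<\tfrac12 . \tag{3.2}$$

Now define $p^0$ by $p_i^0=\lceil\lambda v_i\rceil+1$, so that $p^0=\lambda v+e^0$ with $e^0\in[1,2]^k$. There must be a point $x^*\in C'$ with

$$c(p^0)\cdot x^*=t(p^0).$$

Otherwise the minimum of $c(p^0)\cdot x$ on $C'$ would exceed $t(p^0)$. The second round would then impose $c(p^0)\cdot x\ge t(p^0)+1$, which by (3.2) excludes $y$.

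We claim that *every integral vector in the span of $c_1,\dots,c_k$ takes an integral value at $x^*$*. Express a basis for the lattice of such vectors in terms of $c_1,\dots,c_k$. Let $\Theta\subset[0,1]^k$ consist of the fractional parts of these $k$ coefficient vectors, together with the $k$ unit vectors. The vectors $c(\theta)$, $\theta\in\Theta$, are integral and generate the lattice.

Both $p^0+\theta$ and $p^0-\theta$ are of the form to which (3.2) applies. Their two inequalities, evaluated at $x^*$, give

$$t(p^0+\theta)-t(p^0)\ \le\ c(\theta)\cdot x^*\ \le\ t(p^0)-t(p^0-\theta).$$

By (3.2), each of the outer integers differs from $c(\theta)\cdot y$ by less than $\frac12$. They are therefore equal, which proves the claim.

It remains to estimate $F(x^*)$. Let $\eta=u(x^*)-v$, so that $\eta_i=c_i\cdot(y-x^*)$. Taking $\theta$ to be a unit vector in the last argument shows that $|\eta_i|<\frac12$. Moreover

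$$0\le c(p^0)\cdot y-t(p^0)=p^0\cdot\eta=\lambda v\cdot\eta+e^0\cdot\eta\le\lambda v\cdot\eta+n,$$

and hence $v\cdot\eta\ge-1/18$. The convexity of $t_+^2$ gives

$$\sum_i u_i(x^*)_+^2\ \ge\ |v|^2+2v\cdot\eta\ >\ z-\delta-\tfrac19 .$$

Apply (3.1) at $x^*$. By the claim, the vector it provides lies outside the span of $c_1,\dots,c_k$. It may be added to the family, and it contributes at least 1. Thus $F(x^*)>z$, contrary to the assumption on $C$. Lemma 3.2 and Theorem 3.1 are proved.

## 4 Slacks in a lattice-free body

We must now verify (3.1) with $S$ polynomial in $n$. Throughout the two lemmas of this section, $K$ is compact, convex, and lattice free, $y$ is a point of $K$, and $s(c)$ stands for $s(c,y)$.

The *width* of a linear form on a set is the difference between its largest and smallest values there. The flatness theorem provides a number $w_n$ such that every lattice-free convex body of dimension at most $n$ has width at most $w_n$ for some nonzero integral form. Kannan and Lovász (1988) proved $w_n=O(n^2)$, and Reis and Rothvoss (2023, Corollary 9) proved $w_n=O(n\log^22n)$. A lattice-free compact convex set can be enlarged slightly to a lattice-free body, and so has width strictly less than $w_n$.

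We also need a consequence of the minimax theorem. If $U$ is a linear subspace and $L=\{x\mid g\cdot x=g\cdot y\text{ for all }g\in U\}$, then for every vector $d$

$$\inf_{g\in U}s(d+g)=\max_{x\in K\cap L}d\cdot(y-x). \tag{4.1}$$

The right-hand side is at most the width of $d$ on $K\cap L$.

**Lemma 4.1.** There is a vector $c\in Z^n$ with $c\cdot y\notin Z$ and $s(c)\le nw_n$.

We construct integral vectors $d_1,d_2,\dots$ forming part of a basis of $Z^n$, together with real vectors

$$g_j\in d_j+\operatorname{span}(d_1,\dots,d_{j-1}),\qquad s(g_j)\le w_n .$$

Suppose that $i\ge0$ pairs have been found and that $d_1\cdot y,\dots,d_i\cdot y$ are integers. The lattice points of $L=\{x\mid d_j\cdot x=d_j\cdot y,\ j\le i\}$ form a translate of a lattice of rank $n-i$. We have $i<n$, because $y$ is not a lattice point. The flatness theorem, applied within $L$, gives a primitive integral form of width less than $w_n$ on $K\cap L$. Extend it to a vector $d_{i+1}\in Z^n$, and obtain $g_{i+1}$ from (4.1).

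At some stage $k\le n$ the number $d_k\cdot y$ fails to be an integer. Choose $\theta_{k-1},\dots,\theta_1\in[0,1)$, in that order, so that

$$c=g_k+\theta_{k-1}g_{k-1}+\dots+\theta_1g_1$$

has integral coefficients with respect to $d_1,\dots,d_k$. Then $c\cdot y$ differs from $d_k\cdot y$ by an integer, and $s(c)\le kw_n$. This proves the lemma.

Theorem 3.1 now gives the polynomial bound $r(n)=O(n^4w_n^2)$. To lower the exponent we fix several forms at a time.

**Lemma 4.2.** There is a vector $c\in Z^n$ with $c\cdot y\notin Z$ and $s(c)=O(n\log^62n)$.

In the proof, sections are by subspaces spanned by lattice vectors, and projections are along such subspaces. Volumes are normalized so that the induced lattice has determinant 1. We use three known results.

1. There is a number $\kappa=O(\log^32n)$ with the following property. If $B$ is a convex body of dimension at most $n$, and each projection of $B$, of any dimension $i\ge1$, has volume at least $t^i$, then the lattice translates of $(\kappa/t)B$ cover the space (Reis and Rothvoss 2023, Theorem 3).
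2. In dimension $k$, $\operatorname{vol}(B-B)\le4^k\operatorname{vol}B$. For a body $D$ symmetric about the origin, the volume of a central section of dimension $i$, multiplied by that of the projection along it, is at most $\binom ki\operatorname{vol}D$ (Rogers and Shephard 1957, 1958).
3. The volumes of a symmetric convex body of dimension $i$ and of its polar have product at least $(\varepsilon/i)^i$, where $\varepsilon>0$ is an absolute constant (Bourgain and Milman 1987).

Put $\gamma=8e\kappa^2/\varepsilon$. We first show that a lattice-free body $B$ of dimension at most $n$ has the following property.

$(*)$ *There is a rational space of forms, of some dimension $k\ge1$, each member of which differs from an integral member by a form of width at most $\gamma k$ on $B$.*

The lattice translates of $B$ do not cover the origin. By the first result, some projection of $B$, of dimension $k$, has volume less than $\kappa^k$. The corresponding projection of $B-B$ has volume at most $(4\kappa)^k$. Let $D$ be a projection of $B-B$ that satisfies this inequality and has the least possible dimension $k\ge1$.

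Each projection of $D$ of dimension $k-i$ has volume at least $(4\kappa)^{k-i}$. Each central section of dimension $i$ therefore has volume at most $\binom ki(4\kappa)^i\le(4e\kappa k/i)^i$. The projections of the polar body $D^\circ$, taken with the dual lattice, are the polars of these sections. Their volumes are at least $(\varepsilon/(4e\kappa k))^i$. By the first result again, the integral translates of $\gamma kD^\circ$ cover the $k$-dimensional space of forms. Since $D^\circ$ consists of the forms in that space whose width on $B$ is at most 1, $(*)$ follows.

Call a rational subspace $U$ *fine* if for each $a\in U$ there is an integral $c\in U$ with $s(c-a)\le\gamma\dim U$. The zero subspace is fine. Suppose that $U$ is fine and that all its integral vectors take integral values at $y$. Define $L$ as in (4.1), and apply $(*)$ within $L$ to a slight enlargement of $K\cap L$. We obtain a rational subspace $U^+\supset U$ of dimension $\dim U+k$.

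For any $a\in U^+$ there is an integral $c_1\in U^+$ such that $c_1-a$ has width less than $\gamma k$ on $K\cap L$. By (4.1), $s(c_1-a+g)\le\gamma k$ for some $g\in U$. Choose an integral $c_2\in U$ with $s(c_2-g)\le\gamma\dim U$. Adding, we find $s(c_1+c_2-a)\le\gamma\dim U^+$, so that $U^+$ is fine.

Since $y$ is not a lattice point, we eventually reach a fine subspace $U$ containing an integral vector $q$ with $q\cdot y\notin Z$. Take an integer $N$ with $s(q/N)\le1$. Choose integral vectors $q_0=0,q_1,\dots,q_N=q$ in $U$ with $s(q_j-jq/N)\le\gamma n$. For some $j$, the difference $d=q_{j+1}-q_j$ has $d\cdot y\notin Z$.

Let $a=q_j-jq/N$, and choose an integral $c$ with $s(c-a)\le\gamma n$. Then $s(c)\le2\gamma n$, and the identity

$$c+d=(c-a)+\big(q_{j+1}-(j+1)q/N\big)+q/N$$

gives $s(c+d)\le2\gamma n+1$. At least one of $c$ and $c+d$ takes a fractional value at $y$. This proves Lemma 4.2. Taking $S=\lceil2\gamma n\rceil+2$ in Theorem 3.1 yields the upper bound of Theorem 2.2.

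Eisenbrand and Schulz (2003) proved that every polytope in the unit cube has rank $O(n^2\log n)$. Their scaling argument can now be applied to a cube of any size.

**Corollary 4.3.** For a positive integer $M$, every rational polytope $P\subseteq[0,M]^n$ has rank $O\big(n^2r(n)\,M\log 2nM\big)$.

We may assume that $P$ contains a lattice point. Each $P^{(j)}$ is a rational polytope, and $G'=G\cap Q'$ whenever $G$ is a face of a rational polytope $Q$ (Schrijver 1980). The *gap* of an integral vector $c$ is its minimum over the lattice points of $P$, less its minimum over the current polytope.

Suppose that $c\cdot x\ge t$ holds on the current polytope, with $t$ an integer below the integral minimum. The face $c\cdot x=t$ is lattice free, and so it disappears in $r(n)$ rounds. One further round gives $c\cdot x\ge t+1$. A gap of at most $nM$ is thus closed in $1+nM(r(n)+1)$ rounds.

Write $c=2\bar c+e$, where $\bar c$ is $c/2$ rounded toward zero. Once the gap of $\bar c$ is closed, a lattice point $h$ of $P$ minimizing $\bar c$ satisfies $c\cdot(h-x)\le e\cdot(h-x)\le nM$ on the current polytope. The gap of $c$ is then at most $nM$. By Cramer's rule, the integer hull of $P$ is described by integral vectors with entries at most $n!M^n$ in absolute value. These are reduced to zero by $O(n\log2nM)$ halvings, and the corollary follows.

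## 5 Complexity of the price system

Scarf's neighborhood system is determined by the technology alone. Blair and Jeroslow (1982) showed that finitely many rounded price functions likewise suffice for all right-hand sides. For fixed $n$, polynomial descriptions of other kinds are known: the partitions of Kannan (1992) and of Eisenbrand and Shmonin (2008), and the generating functions for test sets of Barvinok and Woods (2003). The following description uses only nonnegative prices and rounding.

**Theorem 5.1.** Fix $n$. There is a polynomial algorithm that, given a matrix $A$ satisfying Assumption 2.1, constructs accounts $(0,f_1),\dots,(0,f_N)$ of level $O(n^4w_n^2)$ with the following property. For every real $b$, the system $Ah\ge b$ has no integral solution if and only if $f_j(b)>0$ for some $j$.

We use a theorem of Eisenbrand and Shmonin (2008, Section 3). Let $B$ be a rational matrix with a fixed number of columns, whose sets $\{\xi\mid B\xi\ge b\}$ are bounded. One can compute in polynomial time a list of nonzero integral forms that contains a form of least width for each nonempty set of this family.

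The first step is to list the vectors that Lemma 4.1 can produce when $K=\{x\mid Ax\ge b\}$. Given $d_1,\dots,d_i$, the set $K\cap L$ is described in lattice coordinates by a matrix that does not depend on $b$ or $y$. There are therefore polynomially many candidates for $d_{i+1}$.

By linear programming duality, the infimum in (4.1) is attained at $g_{i+1}=\pi A$, where $\pi$ is a vertex of

$$\{\pi\ge0\mid\pi A\in d_{i+1}+\operatorname{span}(d_1,\dots,d_i)\}.$$

This polyhedron is also independent of $b$ and $y$. Its vertices have at most $n$ positive coordinates and can be listed in polynomial time. The construction has at most $n$ stages, and the final vector $c$ is determined by the choices made. We obtain a polynomial list $\mathcal C$ that contains a vector satisfying (3.1), with $S=\lceil nw_n\rceil+1$, whenever $K$ is lattice free and $y\in K$.

Now define $F$ using only families drawn from $\mathcal C$. The proof of Lemma 3.2 is unchanged. It uses rounding only for the vectors $c(p^0)$ and $c(p^0\pm\theta)$, where $p^0\in\{1,\dots,18nS+1\}^k$ and $\theta\in\Theta$. Collect these vectors, for all independent families in $\mathcal C$, in a polynomial list $\mathcal N$. The conclusion of Theorem 3.1 holds when each round is restricted to $\mathcal N$.

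Let $\mathcal F_0$ consist of the accounts $(a_i,b_i)$. Form $\mathcal F_{j+1}$ by adjoining to $\mathcal F_j$ all pairs $(c,\lceil f\rceil)$ for which $c\in\mathcal N$ and $(c,f)$ is a nonnegative combination of members of $\mathcal F_j$ with linearly independent vectors. An optimal dual solution may always be taken to be basic. Hence, for every $b$, the inequalities of $\mathcal F_j$ describe the result of $j$ restricted rounds.

We have $|\mathcal F_{j+1}|\le|\mathcal F_j|+|\mathcal N|(|\mathcal F_j|+1)^n$, and the number of rounds depends only on $n$. The prices are ratios of determinants formed from $\mathcal N$ and the rows of $A$. The entire construction is therefore polynomial.

After $72n^2S^2$ rounds the inequalities are inconsistent exactly when $K$ is lattice free. By the theorems of Farkas and Carathéodory, inconsistency is shown by a nonnegative combination of at most $n+1$ of them whose vectors are minimally dependent. Up to scale there are polynomially many such combinations, and these are the required accounts.

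The degree of the polynomial grows rapidly with $n$, and I have made no attempt to reduce it.

## 6 Example

In this section we construct a lattice-free ball whose rank is at least of order $n^{4/3}$. Following the general method of Chvátal, Cook, and Hartmann (1989), we exhibit sets that survive successive rounds. It is enough to consider large $n$. Since rank is unaffected by an affine change of coordinates that carries the lattice along with it, we may use any lattice and any origin.

Let $V\le(2\pi e/n)^{n/2}$ be the volume of the unit ball. The Minkowski–Hlawka theorem (Cassels 1959) provides a lattice $\Lambda^*$ of determinant at most $V$ whose nonzero vectors have length at least 1. We take it as the lattice of integral forms. Hermite's inequality in the plane shows that two independent vectors of $\Lambda^*$, making an angle $\psi$, satisfy

$$|c|\,|q|\sin\psi\ge\sqrt3/2. \tag{6.1}$$

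The dual lattice $\Lambda$ has determinant at least $1/V$. Its covering radius $\rho$ therefore satisfies $\rho^nV\ge1/V$, so that $\rho\ge n/(2\pi e)$. Place the origin at a point whose distance from $\Lambda$ is $\rho$. The ball $B_R$ of radius $R<\rho$ is then lattice free. Each form $c$ takes its values on the lattice in a certain coset of $Z$, whose members we call its *levels*. A round moves the extreme values of each form inward to levels, and only primitive forms need be considered.

Put $\ell=\rho^{1/3}/4$, and call a primitive vector *short* if its length is at most $\ell$. For $\rho/2\le R<\rho$, let $t_R(c)$ be the largest level of $c$ not exceeding $R|c|$, and define

$$K_R=\{x\in B_R\mid c\cdot x\le t_R(c)\ \text{ for all short }c\}.$$

These sets contain the origin and increase with $R$.

The inequality for a short vector $c$ removes a cap from $B_R$. Its angular radius $\varphi_c$ satisfies $\cos\varphi_c>1-1/(R|c|)$, and hence

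$$\sin\varphi_c<\frac{2}{\sqrt{\rho|c|}},\qquad \varphi_c<\frac{\pi}{\sqrt{\rho|c|}}. \tag{6.2}$$

For independent short vectors $c$ and $q$,

$$|c|\,|q|(\varphi_c+\varphi_q)<\frac{2\pi\ell^{3/2}}{\sqrt\rho}=\frac\pi4<\frac{\sqrt3}2 .$$

By (6.1) their caps are disjoint, as are those of $c$ and $-c$. The maximum of a short form $c$ on $K_R$ is consequently $t_R(c)$, and rounding this form has no effect.

Now let $q$ be primitive with $|q|>\ell$, and let $H(R)$ be its maximum on $K_R$. The range of $R$ splits into finitely many intervals, on each of which the numbers $t_R(c)$ are constant and one of two cases holds.

In the first case the direction of $q$ lies outside all of the caps. Then $H(R)=R|q|$, and $dH/dR>\ell$.

In the second case $q$ makes an angle $\psi<\varphi_c$ with a single short vector $c$. The maximum is attained on the rim of that cap. With $\tau=t_R(c)/|c|$ we have

$$H(R)=|q|\big(\tau\cos\psi+\sqrt{R^2-\tau^2}\,\sin\psi\big).$$

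The vectors $q$ and $c$ are independent, and (6.1) and (6.2) give

$$\frac{dH}{dR}=\frac{|q|\sin\psi}{\sin\varphi_c}\ge\frac{\sqrt3}{4}\sqrt{\frac{\rho}{|c|}}\ge\frac{\sqrt3}{2}\rho^{1/3}>\ell .$$

Since $H$ is nondecreasing, $H(R-1/\ell)\le H(R)-1$ whenever $R-1/\ell\ge\rho/2$. Rounding lowers the bound on $q$ by less than 1. It follows that

$$K_R'\supseteq K_{R-1/\ell}.$$

Beginning with $R=3\rho/4$, a nonempty set remains after $\lfloor\ell\rho/4\rfloor=\lfloor\rho^{4/3}/16\rfloor$ rounds. The same is true of any polytope that is rational in lattice coordinates, contains $B_{3\rho/4}$, and lies in the interior of $B_\rho$. Such a polytope is lattice free, and the proof of Theorem 2.2 is complete.

General integer variables can thus require more levels than variables restricted to 0 and 1, but only polynomially more. I do not know where between $4/3$ and $4$ the correct exponent lies.
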